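# Cube-root approximation of classification cost in ensembles with bounded-bias attributes, and a matching lower bound under randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected cost of evaluating an ensemble of $m$ linear threshold classifiers when every attribute must be paid for. The attributes are independent bits with known probabilities. When these probabilities are bounded away from 0 and 1, we give a randomized polynomial-time algorithm with approximation factor $m^{1/3+\varepsilon}$, times a factor polylogarithmic in the number of attributes and the size of the weights. It applies to the majority vote, to weighted majority votes, and to finding the value of one classifier. Assuming the randomized Exponential Time Hypothesis, the exponent $1/3$ cannot be lowered for the majority vote, even with uniform bits, unit costs and coefficients in $\{0,1\}$.

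## 1 Introduction

Suppose an ensemble of $m$ linear threshold classifiers has been trained, and we must apply it to a new example with $n$ unknown attributes. Each attribute can be tested at a price, and each test may depend on earlier outcomes. The attributes are independent and their distributions are known. Allen and Hellerstein [1] considered minimizing the expected cost of finding:

- the majority vote, possibly weighted;
- the value of some classifier;
- a value shared by a prescribed number of classifiers.

They obtained a factor of $2m+1$ for the second problem. For the majority vote they obtained $O(m\log(mD))$ in time exponential in $m$, where $D$ bounds the sum of the magnitudes of a classifier's coefficients. They asked whether the linear dependence on $m$ can be improved. Later, Ghuge, Gupta and Nagarajan [3] gave a non-adaptive $O(m^2\log m)$-approximation for general rules of combining the classifiers.

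We determine the optimal exponent of $m$ for the majority vote, for attributes of bounded bias and under a standard complexity assumption.

- If all attribute probabilities lie in $[\alpha,1-\alpha]$ for a fixed $\alpha>0$, all three problems have a randomized polynomial-time approximation with factor $m^{1/3+\varepsilon}\log^{O(1)}(nD)$ (Theorem 1). Costs and coefficients are arbitrary, and we compare with the best adaptive strategy. For weighted votes, $D$ must also bound the total vote weight.
- Under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves $m^{1/3-\varepsilon}\log^{O(1)}(nD)$ for the majority vote (Theorem 2).

The exponent of the logarithm in Theorem 1 is a large constant depending on $\alpha$ and $\varepsilon$. The bounds of [1] need no assumption on the probabilities, and they remain better when $m$ is small compared with this logarithmic factor.

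## 2 Background

Deshpande, Hellerstein and Kletenik [2] gave a 3-approximation for one classifier by a reduction to stochastic submodular cover. The bounds in [1] come from multiplying the resulting utility functions, which loses a factor linear in $m$. We do not use that reduction.

The closest algorithm to ours is the $\tilde O(m^{1/3})$-approximation of Chlamtáč, Makarychev and Vakilian [5] for the deterministic Red-Blue Set Cover problem. It buys the elements of high degree, guesses an element of the optimum, and works in its neighborhood. We follow this outline. From [3, 4] we take the doubling of budgets, and the idea of outdoing an adaptive strategy by buying many more items of the same scale.

The main difficulty is that an adaptive optimum chooses its neighborhood after seeing outcomes, while we must commit before seeing them. We therefore steer a simulation of the optimum toward a fixed neighborhood, using a sequential coupling as in Marton's method [10, 11]. We show that for some neighborhood the steering does little harm.

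On the hardness side, the related Minimum $k$-Union problem is hard to approximate within $m^{1/4-\varepsilon}$ under an average-case conjecture [6]. Our reduction builds on the random local views of Dinur and Manurangsi [7]. It must handle many answers per view, and for this we use the expansion of the maximal subgraphs studied by Tomon [9].

We now define the problem. Attribute $x_i\in\{0,1\}$ has cost $c_i>0$ and equals 1 with probability $p_i\in[\alpha,1-\alpha]$. Classifier $j$ has the form $\sum_i a_{ij}x_i\ge\theta_j$ with integer coefficients, and it has a positive integer vote $w_j$. We are given a quota $Z\le\lceil\frac12\sum_j w_j\rceil$. Testing continues until the outcomes force classifiers of total vote at least $Z$ to take one common value. This includes the three problems above.

Let $D\ge2$ bound $\sum_j w_j$ and every $\sum_i|a_{ij}|$. Losing a factor of 2, we round the costs up to powers of two.

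Fix $\varepsilon\in(0,1)$ and a sufficiently large constant $A=A(\alpha,\varepsilon)$. Put
$$\Lambda=\lceil A\log_2(2nD)\rceil,\qquad K=\Lambda^8,\qquad R=m^{1/3},\qquad \tau=\tfrac{\alpha\varepsilon}{5}\ln m+1000\alpha^{-4}\ln\Lambda,$$
$$\gamma=\tfrac14e^{-5\tau/\alpha},\qquad \bar r=\lceil 1600/(\alpha^5\varepsilon)\rceil,\qquad R_1=RK^{3\bar r+8},\qquad \xi=\gamma/(nmK^7).$$
Then $\tau\le\Lambda$ and $1/\gamma=m^\varepsilon\Lambda^{O(1)}$. An event is *negligible* if its probability is at most $\xi$. For large $A$, each of our unions of $(nD\Lambda)^{O(1)}$ events of probability at most $2e^{-\Lambda}$ is negligible.

### Construction of goals and classes

Fix a value $v\in\{0,1\}$. The tests force classifier $j$ to equal $v$ exactly when $\sum_{i\text{ tested}}a_iy_i$ reaches a certain threshold. Here $a_i=|a_{ij}|$, and the literal $y_i$ is $x_i$ or $1-x_i$. We call this condition *goal* $j$, and we omit $j$ from the notation when it is clear. The *gap* of an incomplete goal is the amount still missing. The *deficit* is $Z$ minus the total vote of the complete goals.

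Given a budget $B$, we test all attributes of cost at most $B/n$ and ignore those of cost above $B$. For each goal, partition the remaining untested attributes with $a_i>0$ into *classes*, according to $c_i$ and $\lfloor\log_2a_i\rfloor$. A goal has at most $\Lambda^2$ classes. Classes of different goals are regarded as distinct. Write $c_C$ for the cost of one attribute in class $C$.

We often use the following *surplus bound*. Among $r\ge K/2$ independently drawn literals of a class, at least $8r/K$ are true, except with probability $e^{-\Lambda}$. This is the Chernoff bound. If $r\ge Kk/2$, these literals then contribute at least twice the total coefficient of any $k$ attributes of the class.

For a set $N$ of goals, the procedure $\mathrm{Buy}(N,\beta)$ selects a set $P$ of untested attributes, without testing them. Start with $P=\emptyset$, and write $\kappa(C)=|P\cap C|+1$. While some available $i\notin P$ satisfies
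$$\sum_{C\ni i}1/\kappa(C)\ge c_i/\beta,$$
add it to $P$. The sum is over the classes of goals in $N$. Summing the harmonic series for each class gives $c(P)\le\beta|N|\Lambda^3$.

Let $P(N)$ be the union of $\Lambda$ successive runs of $\mathrm{Buy}(N,B/R)$, where attributes selected in earlier runs are unavailable. Then
$$c(P(N))\le |N|BK/R.\tag{1}$$

**Lemma 1.** *Let $P=P(N)$, and let $T$ be a set of untested attributes with $c(T)\le B$. Apart from at most $RK^3$ exceptional goals, every class $C$ of every goal in $N$ satisfies*
$$|C\cap P\setminus T|\ge K^2\,|C\cap T\setminus P|.$$

*Proof.* Let $o_r(C)$ count the attributes of $C\cap T$ not selected in the first $r$ runs. Let $\kappa_r$ be the final value of $\kappa$ in run $r$. The stopping condition gives $\sum_Co_r(C)/\kappa_r(C)\le R$. So at most $4\Lambda K^2R\le RK^3$ goals have a class with $o_r>\kappa_r/(4K^2)$ for some $r$.

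Suppose a class of another goal violates the claim. Then $o_\Lambda\ge1$. Run $r$ selects $\kappa_r-1\ge3K^2o_r$ attributes of the class, and fewer than $K^2o_r$ of them lie outside $T$. Hence $o_{r-1}\ge2o_r$ for every $r$, so $o_0\ge2^\Lambda>n$, a contradiction. □

The next lemma says that a sum that was not unusually large has a fair chance of increasing under resampling.

**Lemma 2.** *Fix bits $\tilde y_t$, positive integers $a_t$, and numbers $\mu_t\in[\alpha,1-\alpha]$, $\eta_t\in[1/\Lambda,1]$ and $\zeta_t\ge0$. Obtain $y_t$ by flipping $\tilde y_t$ independently with probability*
$$\pi_t=\eta_t|\tilde y_t-\mu_t|+\zeta_t\le1-\alpha .$$
*Put $u_t=\min(a_t/\sigma,1)$, where $\sigma\ge1$ is the least power of two for which $V=\sum\eta_tu_t^2\le4\tau$. Suppose that*
$$\sum\eta_tu_t(\tilde y_t-\mu_t)\le\alpha^2\tau/2\qquad\text{and}\qquad\sum u_t\zeta_t\le1.$$
*Then $\sum a_t(y_t-\tilde y_t)\ge\sigma'$ with probability at least $\gamma$. Here $\sigma'=\sigma$ if $V>\tau$. Otherwise $\sigma'=0$, and there are at most $\tau\Lambda$ indices.*

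*Proof.* Halving $\sigma$ multiplies $V$ by at most 4. So if $V\le\tau$, then $\sigma=1$, every $u_t$ is 1, and there are at most $\tau\Lambda$ indices. The probability that nothing flips is at least $\exp(-\sum\pi_t/\alpha)\ge\gamma$.

Let $V>\tau$, and note that $\sum\pi_tu_t^2\le5\tau$. Change the flip probability to $\pi_t(1-u_t)$ when $\tilde y_t=1$, and to $\pi_t(1+\alpha u_t)$ when $\tilde y_t=0$.

The mean of $X=\sum u_t(y_t-\tilde y_t)$ was at least $-\alpha^2\tau/2-1$, and the change raises it by at least $\alpha^2V$. The new variance is at most $10\tau$. By Chebyshev's inequality, $X\ge1$ with probability at least $1/2$ under the new law. Under that law no bit with $a_t\ge\sigma$ decreases, so $\sum a_t(y_t-\tilde y_t)\ge\sigma X$.

The likelihood ratio of the new law to the old has second moment at most $\prod(1+\pi_tu_t^2/\alpha)\le e^{5\tau/\alpha}$. By Cauchy–Schwarz, the event has probability at least $\gamma$ under the old law. □

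## 3 Finding a value supported by a quota of the classifiers

**Theorem 1.** *Fix $\alpha,\varepsilon>0$, and suppose that every $p_i$ lies in $[\alpha,1-\alpha]$. There is a randomized polynomial-time algorithm that always finds a value taken by classifiers of total vote at least $Z$. Its expected cost is at most $m^{1/3+\varepsilon}\log^{O(1)}(nD)$ times that of an optimal adaptive strategy. The implied constants depend only on $\alpha$ and $\varepsilon$.*

### The algorithm

We try the budgets $B=c_{\min},2c_{\min},4c_{\min},\dots$, and stop once the quota is met. If $B\ge\sum c_i$, we test everything. Otherwise, for each value $v$ in turn, we form the classes and run $K$ *epochs*. Put
$$\lambda=\gamma/(K^{10}R_1B).$$

Let $z$ be the deficit at the start of an epoch, and put $g_j=\min(w_j/z,1)$. The epoch first runs $\mathrm{Buy}$ on all goals with $\beta=B/R^2$, and tests the selected attributes. This costs at most $KRB$. The resulting values $\kappa(C)$ stay fixed for the rest of the epoch.

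A *label* is a pair $(i,k)$, where $i$ is an untested attribute and $k\le n$ is a power of two. Let $N(i,k)$ be the set of goals having a class $C\ni i$ with $\kappa(C)\le2Kk$. The stopping condition of $\mathrm{Buy}$ gives
$$|N(i,k)|\le2KR^2kc_i/B.\tag{2}$$

For $N=\emptyset$ and for each $N=N(i,k)$, we define an *action* from the current state.

1. Order the untested attributes of each class, and give the $r$th attribute of $C$ the key $rc_C$. Order each goal's attributes by key. Those with key at most $b$ cost at most $\Lambda^2b$ in total.
2. Test $P(N)$.
3. While the newly completed goals have total vote below $z$, look for an incomplete goal with a probe of positive profit, and run that probe. Stop if none is found.

A *probe* of goal $j$ tests its attributes in the order from step 1, skips those already tested, and stops according to some rule. Its *profit* is
$$g_j\Pr[\text{it completes }j]-\lambda\,\mathbb E[\text{cost}].$$

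We search for probes by backward induction on the position in the order. At each position the best profit is a monotone function of the gap, with values in $[0,1]$. Rounding it down to multiples of $\xi/n$, as in [12], keeps its description of polynomial size. So we deterministically find a probe of positive profit, or learn that every probe, even a randomized one, has profit at most $\xi$.

The *gain* $G$ of an action is its newly completed vote divided by $z$, capped at 1. The values $g_j$ of its successful probes sum to at most $2G$. Thus its probes have expected cost at most $2\,\mathbb EG/\lambda$.

We estimate $\mathbb EG$ for each action to within $\xi$ by simulation, and *accept* the action if the estimate is at least $\lambda c(P(N))+2\xi$. The epoch repeatedly runs an accepted action, recomputing the actions each time. It ends when the deficit is at most $z/2$, or when no action is accepted. In the second case we say that it *stalls*.

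Every accepted action and every probe that is run tests a new attribute, so the running time is polynomial. With polynomially many samples, the probability of any inaccurate estimate is at most $c_{\min}/\sum c_i$. This adds at most $c_{\min}$ to the expected cost, so we assume that all estimates are accurate.

An accepted action then has expected cost at most $3\,\mathbb EG/\lambda$, and the gains in one epoch sum to at most $3/2$. The expected cost for one budget is therefore at most $\rho B$, where
$$\rho=O(K^{11}R_1/\gamma)=m^{1/3+\varepsilon}\Lambda^{O(1)}.$$

### Bounding the approximation factor

Consider a strategy started from the current state, and let $T$ be the set of attributes that it newly tests. A class is *heavy* if $|C\cap T|\ge\kappa(C)/K$, and *light* otherwise. The strategy *secures* an incomplete goal if
$$\sum_{i\in T\text{ in heavy classes}}a_iy_i\ \ge\ \text{gap}+\sum_{i\in T\text{ in light classes}}a_i.\tag{3}$$

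**Lemma 3.** *When an epoch stalls, every deterministic strategy that costs at most $B$ on all inputs has probability below $1/20$ of securing goals of total vote at least $z/4$.*

*Proof of Theorem 1, assuming Lemma 3.* Run an optimal deterministic strategy OPT on the same input as our algorithm. Fix $B$ and $v$, and condition on the state before their $K$ epochs. Consider the event that OPT meets the quota for $v$ at cost at most $B$, while we remain unfinished after these epochs.

Let $T_e$ be the set of OPT's attributes that we have not tested by the end of epoch $e$. Epoch $e$ *disturbs* a goal if one of its classes has $|C\cap T_e|<|C\cap T_{e-1}|/2$. Each goal is disturbed at most $\Lambda^3$ times.

Take an undisturbed goal that OPT completes and we have not completed. Suppose one of its classes is light, with $k=|C\cap T_e|\ge1$. The purchase opening epoch $e$ contained at least $Kk$ attributes of $C$, and at most $k$ of them are tested by OPT. Given the earlier state and OPT's run, the others keep their original distribution.

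Outside a negligible event, the surplus bound shows that these others contribute at least $2\sum_{i\in C\cap T_e}a_i$. Since OPT completes the goal, (3) follows. So OPT, run from our state at the end of epoch $e$, secures the goal.

At most $\Lambda$ epochs change $\lfloor\log_2(\text{deficit})\rfloor$. The others form at most $\Lambda$ stretches. Within a stretch the deficit stays in an interval $[d,2d)$, so every epoch stalls. At the end of the stretch, the goals completed by OPT and not by us have total vote at least $d$. At most $2\Lambda^3$ epochs disturb more than half of this vote. At the end of every other epoch of the stretch, OPT secures a vote of at least $d/2\ge z/4$.

Thus at least $K/2$ epochs stall with OPT securing that much. By Lemma 3, applied to OPT cut off at cost $B$, the expected number of such epochs is at most $K/20$. The event under consideration has probability at most $1/10+\xi\le1/8$.

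Let $B_t=2^tc_{\min}$, and let $U_t$ be the probability that we are unfinished after budget $B_t$, with $U_{-1}=1$. Adding over the two values gives
$$U_t\le\Pr[\text{OPT costs more than }B_t]+U_{t-1}/4.$$
If any test is needed, summing gives $\sum_tB_tU_{t-1}\le10\,\mathbb E[\text{cost of OPT}]$. Our expected cost is at most $\rho$ times this sum. □

### Proof of Lemma 3

Suppose a strategy violates the lemma. We will find an action with $\mathbb EG\ge\lambda c(P(N))+3\xi$, which would have been accepted. From now on, classes contain only attributes that are untested at the stall.

Steps 1 and 2 choose a test that many possible winning goals share. Step 3 fixes the label of such a test. Step 4 steers a simulated run to that test and transfers its success to the real input. Step 5 shows that the corresponding action collects this success.

When a run of the strategy secures a vote of at least $z/4$, choose a *winner* $J$ among the secured goals, with probability proportional to $g_j$. Otherwise $J$ is undefined. Then
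$$\Pr[J=j\mid\text{run}]\le4g_j.\tag{4}$$
Let $q_j(t)$ be the probability that $J=j$ given the first $t$ answers, and let $q_j(\infty)$ be its final value. Write $n_C=|C\cap T|$.

Let $F(C,k)$ be the event that $C$ is a heavy class of $J$ and $k\le n_C<2k$. On this event, the step testing $i\in C$ has the label $(i,k)$, and we say that this label *fits*. If $(i,k)$ fits, then $J\in N(i,k)$. Also,
$$\sum_{(i,k)\text{ fits}}1/k\le2\Lambda^2.\tag{5}$$
We will discard several events of small probability. Conditional probabilities are always taken before any discarding.

**Step 1: marking a history.** Suppose step $t$ makes the $r$th test in a class $C$ of goal $j$. Call the step *poor* for $j$ if $q_j(t-1)<rc_C/(R_1B)$. We distinguish three cases for the winner.

(a) Some heavy class has $q_J(\infty)<n_Cc_C/(R_1B)$. Fix one, and choose $s_0$ uniformly among its steps. The *mark* $H$ consists of the whole run and $s_0$.

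(b) Case (a) fails, and some heavy class has at least $n_C/K$ poor steps. For each such class, list its last $\lceil n_C/K\rceil$ poor steps. Choose $s_0$ uniformly from the list that starts latest. The mark $H$ is the history just before the answer to step $s_0$.

(c) Otherwise there is no mark.

Let $T_H$ be the set of attributes queried in $H$, including that of step $s_0$. In case (c), put $T_H=\emptyset$. In cases (b) and (c),
$$\text{each heavy class has fewer than }n_C/K\text{ poor steps outside }T_H.\tag{6}$$

For a possible mark $h$, let $p(h)$ be the probability of its history, and let $c(h)$ be the cost of its step $s_0$. The definitions give
$$\Pr[J=j,H=h]\le p(h)Kc(h)/(R_1B),\qquad\sum_hp(h)c(h)\le2B.$$
Discard the marks with $\Pr[H=h]<p(h)c(h)/(KB)$. This loses probability at most $2/K$. Every remaining mark satisfies
$$\Pr[J=j\mid H]\le K^2/R_1\quad\text{for all }j.\tag{7}$$

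Let $q_{C,k}(t)$ be the probability of $F(C,k)$ given the first $t$ answers. Discard an outcome if $F(C,k)$ holds and $q_{C,k}(t)<q_J(t)/K$ for some $t$. For a class of goal $j$, stopping at the first such time bounds the loss by $q_j(0)/K$. The total loss is at most $\Lambda^3/K$.

**Step 2: choosing a center.** For a goal and a power of two $\sigma\in[1,2D]$, put $u_t=\min(a_t/\sigma,1)$. Here $a_t$ is the coefficient of the attribute tested at step $t$. Let $X_t$ be the value of its literal minus the mean of that literal. An interval $I$ of steps is *lucky* if, for some $\sigma$,
$$\sum_{t\le\max I}u_t^2\le4\tau\Lambda,\qquad\sum_{t\in I}u_t^2\le4\tau,\qquad\sum_{t\in I}u_tX_t>\alpha^2\tau/4.$$

Start at any stopping time and fix $\sigma$. Place a checkpoint there, and another whenever the subsequent sum of $u_t^2$ reaches a new multiple of $\tau$. Only $4\Lambda+1$ checkpoints matter. A lucky interval forces the martingale $\sum u_tX_t$ to move by more than $\alpha^2\tau/8$ from some checkpoint, while $\sum u_t^2$ grows by at most $5\tau$. By the maximal Azuma–Hoeffding inequality, a later lucky interval exists with probability at most
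$$10\Lambda^2e^{-\alpha^4\tau/160}\le e^{-\alpha^4\tau/320}.$$

Repeat this argument from the end of the first lucky interval to finish. The probability that some goal has $\bar r+1$ disjoint lucky intervals is then at most $\Lambda^{-3}$. Discard this event. After discarding a further negligible event, we also have, for all goals and all $\sigma$,
$$\sum_tu_t^2\le4\tau\Lambda\quad\Longrightarrow\quad\sum_tu_tX_t\le\sqrt{2\tau}\,\Lambda.\tag{8}$$

Now suppose there is a mark. For $i\in T_H$, the *frequency* of the label $(i,k)$ is $f(i,k)=\Pr[(i,k)\text{ fits}\mid H]$. Put $\phi_r=K^{-3r-1}$. The label of $s_0$ has frequency below $\phi_0$ with probability at most $\Lambda/K$. Discard this event too.

Given $s_r$, consider the earlier steps in heavy classes of $J$ whose labels have frequency at least $\phi_{r+1}$. Let $e_r$ be the first time at which some class $C$ has $\lceil n_C/K\rceil$ such steps. Choose $s_{r+1}$ uniformly among those $\lceil n_C/K\rceil$ steps. If there is no such time, put $e_r=s_r$ and end the sequence.

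The *windows* $[e_r,s_r)$ are disjoint. Hence one with $r\le\bar r$ contains no interval that is lucky for $J$. Take the first such $r$, and call $s=s_r$ the *center*. Write $e=e_r$.

For $r\ge1$, given the run, $J$ and $H$, step $s_r$ has any particular label $(i,k)$ with probability at most $K/k$. The same bound holds for $s_0$ given the run and $J$. Consequently,
$$\Pr[\text{the center has label }(i,k)\mid\text{run},J]\le K^2/k.\tag{9}$$

Write $\ell_r$ for the label of $s_r$. Let $W(\ell)\ge0$ depend on the label $\ell$, the run, $J$ and $H$. For each fixed $r$,
$$\mathbb E\big[W(\ell_r)\,\mathbf 1\{f(\ell_r)\ge\phi_r\}\mid H\big]\le\frac{2\Lambda^2K}{\phi_r}\max_\ell\mathbb E[W(\ell)\mid H].\tag{10}$$
The integrand is zero if $s_r$ is undefined, and the maximum is over labels with attribute in $T_H$. For $r\ge1$, (10) holds because (5) gives $\sum_{f(i,k)\ge\phi_r}1/k\le2\Lambda^2/\phi_r$. For $r=0$, the mark leaves at most $\Lambda$ possible labels.

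We use (10) twice. First, let $W(\ell)$ indicate that $J$ is exceptional in Lemma 1 for $N(\ell)$ and $T_H$. By (7), the right side of (10) is at most $2\Lambda^2/K$. Discard these outcomes for all $r\le\bar r$.

Second, let $\nu_i$ be the law of the run conditioned on $i\in T$. Let the *drift* $d_t$ be the absolute change that this conditioning makes in the probability of answer 1 at step $t$, given the earlier answers. The drift vanishes from the step that tests $i$ onward.

The Hellinger affinity of the two answer distributions is at most $e^{-d_t^2/2}$. Under $\nu_i$, the square root of the likelihood ratio of the original law to $\nu_i$, divided by the product of the affinities, is a martingale. The final likelihood ratio is $\Pr[i\in T]$. Thus
$$\mathbb E_{\nu_i}\exp\Big(\tfrac12\sum d_t^2\Big)\le\Pr[i\in T]^{-1/2},\qquad\text{so}\qquad\Pr\Big[i\in T,\ \sum d_t^2>2\Lambda\Big]\le e^{-\Lambda}.$$
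Discard the latter event for every $i$.

For $i\in T_H$, the mark determines the drifts. If $\sum d_t^2\le2\Lambda$, let $W(i,k)$ be the sum of $d_t^2$ over steps in heavy classes of $J$ with frequency below $\phi_{r+1}$. Otherwise let it be zero. Then $\mathbb E[W(i,k)\mid H]\le2\Lambda^2\phi_{r+1}$. By (10) and Markov's inequality, discarding probability $4\Lambda^4/K$ for each $r$ ensures that, for the center,
$$\sum_{t\text{ heavy, of frequency}<\phi_{r+1}}d_t^2\le1/K.\tag{11}$$

Finally, put $\Delta_t=\sum_{t'\le t}d_{t'}^2$. Let $\delta$ be the least multiple of $1/K$ that is at least $\Delta_{e-1}$. It has at most $K^2$ possible values. The steps $t<s$ with $\Delta_t>\delta$ form a final segment of the window. On the rest of the window, $\sum d_t^2\le1/K$.

**Step 3: fixing the action.** Call an outcome *good* if $J$ is defined and the outcome was not discarded. Good outcomes have probability at least $1/25$.

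Suppose first that those with a mark have probability at least $1/50$. Put
$$M(i,k)=\Pr[(i,k)\text{ fits}]/k+\Pr[i\in T]\,c_i/B.$$
By (5), $\sum M(i,k)\le3\Lambda^2$. So for some $(i,k)$ and $\delta$, the good outcomes with this center label and this $\delta$ have probability at least $M(i,k)/K^3>0$.

Fix these choices, and put $\nu=\nu_i$, $N=N(i,k)$ and $P=P(N)$. Let $\mathcal G$ be the set of pairs (run, $J$) that occur in such outcomes. For each pair fix one such outcome. By (9),
$$\nu(\mathcal G)\ge Y/K^5,\qquad\text{where}\quad Y=\nu((i,k)\text{ fits})+kc_i/B\ge1/n.\tag{12}$$
By (1) and (2),
$$c(P)\le2K^2RBY.\tag{13}$$

Otherwise, good outcomes of case (c) have probability at least $1/50$. Let $\mathcal G$ consist of these. Take $\nu$ to be the original law, $N=P=\emptyset$ and $Y=1$. Let all drifts be zero, and read "the label fits" as "$J$ is defined". Then $\nu(\mathcal G)\ge Y/K^5$ and (13) still hold.

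**Step 4: steering the run.** From the real input $x$ we generate a simulated run with law $\nu$. A step is *blind* if it precedes the test of $i$ and $\Delta_t>\delta$. The earlier simulated answers determine whether a step is blind. In the unmarked case no step is blind.

- At a blind step, draw the answer from its conditional law under $\nu$, ignoring $x$.
- At any other step, take the real value and resample it with probability $1/\Lambda$. Then convert it to the conditional law under $\nu$ by a maximal coupling.

Finally, draw $J$ from its conditional law given the run.

Given the run and $J$, the real values are independent, and those outside $T$ have their original distribution. A real literal $y_t$ differs from the simulated literal $\tilde y_t$ with a probability of the form in Lemma 2. At blind steps, $\eta_t=1$ and $\zeta_t=0$. Elsewhere, $\eta_t=1/\Lambda$ and $\zeta_t\le d_t/\alpha$. Indeed, if $\nu$ raises the probability of an answer from $p$ to $p+d_t$, then given that answer, the coupling changed it with probability $d_t/(p+d_t)\le\min(d_t/\alpha,1-\alpha)$.

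Fix a pair in $\mathcal G$. We apply Lemma 2 to the steps in classes of $J$. For light classes we use auxiliary bits with $\zeta_t=0$ in place of the real ones.

At the scale $\sigma$ of that lemma, $\sum u_t^2\le4\tau\Lambda$, and the blind segment has $\sum u_t^2\le4\tau$. That segment is not lucky. Together with (8), this gives
$$\sum\eta_tu_tX_t\le\sqrt{2\tau}+\alpha^2\tau/4\le\alpha^2\tau/2.$$

Every step with $\zeta_t>0$ is of one of three kinds.

- It has frequency below $\phi_{r+1}$. These steps have $\sum d_t^2\le1/K$, by (11).
- It is in the window and is not blind. These steps also have $\sum d_t^2\le1/K$.
- It precedes $e$ and has frequency at least $\phi_{r+1}$. Each class has fewer than $n_C/K$ such steps, so they have $\sum u_t^2\le16\tau\Lambda/K$.

By Cauchy–Schwarz,
$$\sum u_t\zeta_t\le\alpha^{-1}\Big(2\sqrt{4\tau\Lambda/K}+\sqrt{32\tau\Lambda^2/K}\Big)\le1.$$
So Lemma 2 applies. The right side of (3) absorbs any increase due to the auxiliary bits. Let $\mathcal E$ be the event that the pair lies in $\mathcal G$ and the real literals satisfy
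$$\sum_{t\text{ in heavy classes of }J}a_ty_t\ge\text{gap}+\sigma'.\tag{14}$$
We have shown that $\Pr[\mathcal E]\ge\gamma Y/K^5$.

**Step 5: the gain of the action.** Run the action for $N$ on $x$, and let $\psi$ be its final state. Given the simulated run, $J$ is independent of $x$. By (4),
$$\Pr[G=1\text{ or }J\text{ is complete in }\psi]\le4\,\mathbb EG.\tag{15}$$

If $G<1$, every probe of an incomplete goal $j$ from $\psi$ has profit at most $\xi$. We apply this to the following probe. Let $q'_j(t)$ be the probability under $\nu$, given $t$ answers, that $J=j$ and the label fits.

The probe carries out the simulation of Step 4. Before step $t$, it tests all attributes of $j$ with key at most $K^3R_1Bq'_j(t-1)$. It does the same at the end, using $q'_j(\infty)$. When the simulation needs an untested value, the probe draws an independent *substitute* from that attribute's distribution.

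Let $\hat x$ be $x$ with the substitutes in place. Given $\psi$, untested values and substitutes have the same distribution. So $(\hat x,\text{run},J,\psi)$ has the law that $(x,\text{run},J,\psi)$ had above.

Each $q'_j$ is a martingale in $[0,1]$. The maximal inequality gives $\mathbb E\max_tq'_j(t)\le1/(nm)+q'_j(0)\ln(nm)$. Since $\sum_jq'_j(0)\le Y$ and $Y\ge1/n$, the expected costs of these probes sum to at most
$$\Lambda^2K^3R_1B\cdot\Lambda Y\le K^4R_1BY.\tag{16}$$

We claim that if $\mathcal E$ holds for $\hat x$ and $J=j$, then $j$ is complete after its probe, outside a negligible event. We compare the real contribution of each heavy class with its contribution to (14).

In case (a), $T_H=T$ and $j$ is not exceptional. If $P$ misses $o\ge1$ attributes of $C\cap T$, it contains at least $K^2o$ attributes of $C\setminus T$. By the surplus bound, these make up for the missing ones. Attributes in $P$ are never substituted, so the claim follows.

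Now consider cases (b) and (c). Once it is known that $i\in T$, conditioning on this event has no further effect. The last discard of Step 1 therefore gives $q'_j\ge q_j/K$ before every step outside $T_H$, and at the end. In case (c), simply $q'_j=q_j$.

Call a heavy class *rich* if $P\cap C$, or the prefix of $C$ reached by the probe, has at least $Kn_C$ elements. These sets come from a family fixed before the action. By the surplus bound, a rich class contributes at least its share of (14).

Suppose $C$ is not rich. Since case (a) fails, the final key bound is at least $K^2n_Cc_C$, so all of $C$ is tested. Its substitutes are of three kinds.

- Those in $T_H\setminus P$ number at most $|P\cap C|/K^2<n_C/K$, by Lemma 1.
- Those at poor steps outside $T_H$ number fewer than $n_C/K$, by (6).
- Any other substitute, made at the $r$th test in $C$, occurs when the probe has reached at least $K^2r$ attributes of $C$. Hence $r<n_C/K$.

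So $C$ has fewer than $3n_C/K$ substitutes. If it has any, then $n_C>K/3>\tau\Lambda$, and so $\sigma'=\sigma$. Moreover, all its coefficients are below $\sigma$, since otherwise $\sum u_t^2\ge n_C/4>4\tau\Lambda$. Its largest coefficient $a$ therefore satisfies $a^2n_C\le16\tau\Lambda\sigma^2$.

The weighted differences between substitutes and real values form a martingale. Outside a negligible event, the first $r$ of them sum to at most $a\sqrt{2\Lambda r}$, for every $r$. The class thus falls short of its share of (14) by at most
$$\sigma\sqrt{96\tau\Lambda^2/K}\le\sigma/\Lambda^2.$$
There are at most $\Lambda^2$ classes, so the margin in (14) covers the total loss. This proves the claim.

Combining the claim with (4), (15), (16) and the bound on profits gives
$$\gamma Y/K^5\le\Pr[\mathcal E]\le4\,\mathbb EG+4\lambda K^4R_1BY+5m\xi.$$
By the choices of $\lambda$ and $\xi$, we get $\mathbb EG\ge\gamma Y/(8K^5)$. By (13), this exceeds $\lambda c(P)+3\xi$. The action would have been accepted, a contradiction. □

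## 4 Hardness of finding the majority value

Randomized ETH states that no bounded-error randomized algorithm decides 3SAT with $M$ clauses in time $2^{o(M)}$. We use the quasi-linear PCP theorem [8], as stated in [7, Theorem 6]. There are constants $\varepsilon_0,\Delta_0,c_0>0$ and a polynomial-time map from such formulas to 3CNF formulas $\Phi$ with the following properties. The formula $\Phi$ has $N=O(M\log^{c_0}M)$ clauses, and each variable occurs in at most $\Delta_0$ of them. Satisfiable formulas remain satisfiable. If the original is unsatisfiable, every assignment violates more than $\varepsilon_0N$ clauses of $\Phi$.

Apart from $m$, $n$ and $D$, the notation of this section is independent of the preceding ones. We take $N$ to be large.

### Construction of a set system

Fix a small constant $\epsilon>0$, and put $k=3\lceil4/\epsilon\rceil$, $h=\lceil(3N)^{1/k}\rceil$ and $\beta=(\log N)^{-c_0-2}$. Choose primes $q\in[2h,4h]$ and $t\in[N^{10/\epsilon},2N^{10/\epsilon}]$. Identify the variables of $\Phi$ with distinct points of $[h]^k\subseteq\mathbb F_q^k$. Note that $q^k=O(N)$.

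A *prover* is a pair $v=(r,a)\in[k]\times\mathbb F_t$, and $r$ is its *direction*. Independently for each prover, choose $A_v\subseteq\mathbb F_q$ by including each element with probability $\beta$. The *view* of $v$ is $\{\omega\in\mathbb F_q^k:\omega_r\in A_v\}$. The view of a set of provers is the intersection of their views.

For $a,b\in\mathbb F_t$, the set $\{(r,a+rb):r\in[k]\}$ is a *constraint*. There are $t^2$ constraints. Each prover belongs to $t$ of them, and two provers share at most one.

An *item* is a prover $v$ together with a function $g$ from its view to $\mathbb F_q$, subject to two conditions. On each hyperplane $\omega_r=\text{const}$ of the view, $g$ is a polynomial with individual degrees below $h$. Also, $g$ is Boolean on the variables in the view, and it satisfies every clause contained in the view.

For each constraint $e\ni v$, the item *touches* the *token* consisting of $e$ and the restriction of $g$ to the view of $e$. With high probability every $|A_v|$ is at most $2\beta q$. The items can then be listed in time $\mathrm{poly}(N)\,q^{2\beta q^k}=2^{o(M)}$.

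Put $Q=\lceil\beta^{-4}\rceil$, $s=\lceil(\log\log N)^2\rceil$ and $\theta=\varepsilon_0N/(2\Delta_0Q^2q^k)$.

**Lemma 4.** *With probability $1-o(1)$, the following hold.*

1. *If $X\subseteq\mathbb F_q^k$ has density at least $\theta$, then among any $N^2$ disjoint sets of at most $s$ provers, some set has a view meeting $X$.*
2. *The same holds if $X$ has relative density at least $\theta$ in a hyperplane $\omega_r=\mathrm{const}$, provided that none of the provers has direction $r$.*
3. *For any $Q$ provers, all but $\varepsilon_0N/4$ clauses are contained in the view of one of them.*

*Proof.* Consider a product of $d$ independent random subsets of $\mathbb F_q$, each including elements independently with probability at least $\beta'$. It misses a fixed set of density $\theta$ with probability at most $d\exp(-\beta'\theta q/2^d)$. This follows by induction, because at least $\theta q/2$ values of the first coordinate have fibers of density at least $\theta/2$.

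The view of at most $s$ provers is such a product, with $\beta'=\beta^s=N^{-o(1)}$. In parts 1 and 2 it therefore misses $X$ with probability $\exp(-N^{\Omega(1)})$. Disjoint sets of provers are independent. A union bound over the $2^{O(N)}$ sets $X$ and the at most $(kt+1)^{sN^2}$ families proves both parts.

In part 3, a clause is missed with probability at most $(1-\beta^3)^Q=o(1)$. The number missed depends on $Qq$ independent bits, each affecting at most $\Delta_0h^{k-1}$ clauses. McDiarmid's inequality bounds the failure probability by $\exp(-\Omega(h/Q))$. There are at most $(kt)^Q$ choices of provers. □

**Lemma 5.** *Suppose the conclusions of Lemma 4 hold and the original formula is unsatisfiable. For every set $U$ of at most $t^2$ items, at most $2N^5|U|$ tokens are touched by two or more items of $U$.*

*Proof.* Suppose not. For each such token, join two items that touch it by an edge carrying its constraint. The edges at any item carry distinct constraints. One of the following two multigraphs has at least $N^5$ times as many edges as vertices:

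- the graph induced on the items of some single prover;
- the graph on $U$ formed by the edges between different provers.

Work in this graph, and put $\delta=\epsilon/21$. Following [9], choose a nonempty vertex set $V$ maximizing $\lambda=e(V)/|V|^{1+\delta}$, where $e(V)$ counts induced edges. Since $t^{2\delta}\le N$, we have $\lambda\ge N^4$. By maximality, a subset of $V$ of size $x|V|$ meets at least
$$\lambda|V|^{1+\delta}\big(1-(1-x)^{1+\delta}\big)$$
edges of $V$. In particular, every degree in $V$ is at least $N^4$.

Let $F$ be a set of at most $N^3$ provers, and call an edge *free* if its constraint avoids $F$. An item whose prover is outside $F$ lies on at most $|F|$ edges that are not free. Grow a ball from such an item along free edges. Suppose it occupies a fraction $x\le1/2$ of $V$, and the next ball occupies a fraction $x'$. The next ball contains all free edges meeting the current one, so maximality gives
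$$(x')^{1+\delta}\ge1-(1-x)^{1+\delta}-x/N\ge x(1+\delta/2)-x/N\ge x.$$
Thus $\ln(1/x)$ shrinks by a factor $1+\delta$ at each step. After $O(\log\log N)$ steps the ball contains more than half of $V$. Any two items with provers outside $F$ are therefore joined by a free path of length at most $s/k$.

Fix two items of $V$. Repeatedly choose such a path, and add the provers in its constraints to $F$, except for the provers of the two ends. This gives $N^2$ disjoint sets of at most $s$ provers. The two items agree at every point seen by all the provers of a path. So the set $X$ of points where both are defined and they differ misses the view of each of the $N^2$ sets.

In the single-prover graph, take two distinct items. They differ on some hyperplane. Since $h\le q/2$, they differ on at least a $2^{-k}\ge\theta$ fraction of it. Every constraint on the paths contains their prover, so the other provers have other directions. This contradicts part 2 of Lemma 4.

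In the other graph, the neighbors of a vertex have distinct provers. Choose $Q$ of them. By part 1, every two disagree on fewer than $\theta q^k$ points. So at most $\varepsilon_0N/2$ clauses contain a point of disagreement. Give each variable its value in any chosen item that sees it, and set the other variables arbitrarily. By part 3, this violates at most $3\varepsilon_0N/4$ clauses, a contradiction. □

### Construction of the ensemble

Hash the touched tokens independently and uniformly into $t^3$ buckets. An item *covers* a bucket if it touches a token in that bucket. Put $z=\lceil t^2/2\rceil$ and $u=\lfloor t^{2-\epsilon}\rfloor$.

Give each item $N$ attributes, and give each bucket $t^2$ private attributes. All attributes are uniform bits of cost 1. Each bucket has one classifier. It outputs 1 if there are at least $kN/3$ ones among its private attributes and the attributes of the items covering it.

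Add $t^3-2z+1$ classifiers that always output 1. The total number $m<2t^3$ is odd, and the majority is 1 exactly when at least $z$ bucket classifiers output 1. The instance has size $2^{o(M)}$, and $\log(nD)=o(N)$.

*Satisfiable case.* Extend a satisfying assignment to a polynomial with individual degrees below $h$. Its restrictions give one item per prover. These $kt$ items touch $t^2$ tokens, each $k$ times. The expected number of colliding pairs of these tokens is at most $t/2$, so with high probability they occupy at least $z$ buckets.

Test the $ktN$ attributes of these items. Each of the $z$ classifiers then has at least $kN$ tested attributes. It fails to reach its threshold with probability at most $e^{-kN/18}$. If any of them fails, test everything. The expected cost is at most $ktN+1$.

*Unsatisfiable case.* A set $U$ of at most $u$ items touches at most $t^{3-\epsilon}$ tokens. The probability that $y$ buckets each receive at least $k/3$ of these tokens is at most
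$$(t^3\cdot t^{-\epsilon k/3})^y\le t^{-y}.$$
There are at most $2^{Nu}$ sets $U$. Taking $y=Nu$, with high probability this happens for none of them.

A bucket covered by $k/3$ items of $U$ either receives $k/3$ distinct tokens from them, or contains a token touched twice. By Lemma 5, there are at most $3N^5u$ such buckets.

Now consider any $u$ tests, with any outcomes. A bucket classifier forced to 1 has a tested private attribute, or is covered by at least $k/3$ items with tested attributes. So at most $u+3N^5u<z$ bucket classifiers are forced to 1, and setting all untested attributes to 0 makes the majority 0. Setting them all to 1 makes the majority 1, because of the private attributes. Every input therefore needs more than $u$ tests.

The ratio between the two cases is at least $t^{1-2\epsilon}$. Suppose a polynomial-time algorithm has factor $m^{1/3-\varepsilon}\log^c(nD)$. On our instances this is $O(t^{1-3\varepsilon+c\epsilon/10})$, which is $o(t^{1-2\epsilon})$ if $\epsilon$ is small enough.

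Run the algorithm on a random input, and accept if it stops within $u$ tests. By Markov's inequality, we accept with probability $1-o(1)$ in the satisfiable case. In the other case we accept with probability $o(1)$. This decides 3SAT in randomized time $2^{o(M)}$, and proves the following.

**Theorem 2.** *Assume randomized ETH. For all constants $\varepsilon>0$ and $c\ge0$, no polynomial-time algorithm that always returns the correct majority vote of $m$ linear threshold classifiers has approximation factor $m^{1/3-\varepsilon}\log^c(nD)$. This holds for randomized algorithms, and even with uniform attributes, unit costs, unweighted votes and coefficients in $\{0,1\}$.*

Several questions remain. Theorem 1 uses bounded bias in the surplus bound and in Lemma 2, and we do not know whether its conclusion holds for arbitrary probabilities. We also do not know whether its dependence on $n$ and $D$ can be removed. Finally, Theorem 2 concerns the majority vote, so finding the value of just one classifier may admit an exponent below $1/3$.
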